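\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\EC}{E_{\mathrm C}}
\newcommand{\EQ}{E_{\mathrm Q}}

\title{The Query Complexity of Data Assimilation\\ for Generic Finite Ergodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading exponential order, how many evaluations of the observation operator classical and quantum computers need for Bayesian data assimilation in the following model. An ergodic map on $N$ states is viewed through a generic partition into $M$ cells, and a random black-box sensor assigns one of finitely many readings to each cell. We receive $n$ noisy readings, where $(\log M)/n\to\infty$ and $\log N/(n\log M)\to R>0$. Sampling the posterior then takes $e^{n\EC(R)+o(n)}$ classical queries and $e^{n\EQ(R)+o(n)}$ quantum queries, with explicit exponents. The classical exponent vanishes exactly when $R\ge\alpha$, where $1-\alpha$ is the Doeblin coefficient of the noise. The quantum exponent vanishes exactly when $R\ge\eta$, where $\eta$ is the mean infidelity of one observation under the square-root embedding of quantum mechanical data assimilation. Every informative sensor has $\eta<\alpha$. For $R>\eta$, one fixed unitary performs each forecast--analysis cycle with $O(1)$ queries and no postselection, so the quantum advantage is exponential in $n$ for $\eta<R<\alpha$. For noise-free sensors, the same exponents govern the forecasting of black-box events. All bounds count queries, not gates.
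\end{abstract}

\section{Introduction}

Sequential data assimilation maintains a probability density for the state of a partially observed dynamical system. A forecast step transports the density, and an analysis step multiplies it by the likelihood of a new observation \cite{LSZ}. As observations accumulate, the posterior typically concentrates on a set of exponentially small prior mass. This is why importance sampling collapses on large problems \cite{SBBA}.

Freeman, Giannakis, Mintz, Ourmazd, and Slawinska \cite{FGMOS}, building on ref.~\cite{G19}, recast the cycle in the language of quantum theory. Their framework, quantum mechanical data assimilation (QMDA), represents a density $p$ by the pure state $\Gamma(p)=\langle\sqrt p,\cdot\rangle\sqrt p$. The forecast step becomes conjugation by the unitary Koopman operator, and the analysis step becomes conditioning on a quantum effect. They propose running the cycle on a quantum computer, and leave its implementation as a problem for future work.

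The obstacle is the analysis step. Realized as a measurement, it succeeds only when the outcome agrees with the datum supplied by nature, and the probability of $n$ such agreements decays exponentially. This raises three questions. Can the cycle be run without postselection? Can it outperform every classical method, including Monte Carlo methods? Is the square-root representation the best that a quantum computer can use?

In this paper, we answer these questions in the query model for generic finite ergodic systems with a random sensor. Suppose that the state carries $D$ times as many bits as the part of it exposed to the sensor at one time. A classical computer can assimilate about $D/\alpha$ observations before its cost becomes exponential, where $\alpha$ depends only on the noise. A quantum computer can assimilate about $D/\eta$ observations, and no more. Here $1-\eta$ is the mean overlap, under $\Gamma$, between the prior and the posterior given one observation. Thus the embedding used by QMDA determines the threshold for all quantum algorithms in this model.

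\subsection{Previous work}
Quantum circuits for Koopman evolution with pure point spectrum were constructed in ref.~\cite{GOPSS}; ref.~\cite{GM} is a recent survey. For unstructured likelihoods, amplitude amplification and estimation speed up Bayesian conditioning quadratically \cite{LYC,FK}, and search lower bounds preclude efficient general updating \cite{WG}.

The closest results come from quantum algorithms for codes. Using Regev's reduction \cite{Regev}, Yamakawa and Zhandry \cite{YZ} proved an exponential advantage for finding a folded Reed--Solomon codeword whose symbols have prescribed values under a random oracle. Their task can be read as data assimilation for a special linear system over a finite field. Decoded quantum interferometry \cite{DQI} treats approximate versions through low-degree polynomial states. It has been extended to Gibbs sampling \cite{ZSSJ} and to streaming \cite{WY}. The limits of this family of methods are studied in refs.~\cite{CT,ACF}. These algorithms use linearity and the decoding of a dual code. In exchange, they can be efficient in gates, which we do not claim for ours.

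We borrow the low-degree state from ref.~\cite{DQI}, the classical strategy from Prange \cite{Prange}, and the outline of the classical lower bound from ref.~\cite{YZ}. Our substitute for decoding is a sampling inequality of the kind used in least-squares approximation \cite{CDL}. The quantum lower bound works with the purified oracle of Zhandry \cite{Zh}, in its form for product measures \cite{HM}. We know of no earlier bound that matches a Regev-type algorithm against all quantum query algorithms for problems of this kind, in threshold or in exponent.

\subsection{Contributions}
The following results hold in the regime of Assumption~\ref{as}, for all but a fraction $O(2^{-n})$ of partitions.

1. \emph{Unitary assimilation.} One unitary, independent of the data, performs $n$ successive QMDA cycles with exponentially small error. It consumes one copy of each likelihood state, and works for all bounded likelihoods whose average infidelity stays below $R$ by a fixed margin (Theorem~\ref{thmCycle}). No algebraic structure is needed.

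2. \emph{Exact exponents.} For a random sensor and any finite noise channel, we find the classical and quantum query exponents of posterior sampling at every $R>0$ (Theorem~\ref{thmMain}).

3. \emph{Forecasting.} For noise-free sensors, estimating the posterior probability of one black-box event has the same exponents (Theorem~\ref{thmForecast}). The hard events are fixed before the data are generated, and the Bayesian filter predicts them without error.

4. \emph{A lower-bound method.} We assign to each state a weight that measures how far the queries have exposed its trajectory. The weights solve a regularized optimization problem, and one query moves them by at most one in Euclidean norm (Lemma~\ref{lemClosure}). This stability makes the quantum bound tight.

\section{Data assimilation on a quantum computer}

Let $X$ be a set of $N$ states, $\Phi:X\to X$ a cyclic permutation, and $\mu$ the uniform measure. Every finite ergodic system has this form. So does the data-driven system of ref.~\cite{FGMOS}, in which $\Phi$ is the circular shift on a training trajectory. We put $H=L^2(X,\mu)$.

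\subsection{Observation model}
A known \emph{cell map} $b:X\to B$, with $|B|=M$, extracts the part of the state exposed to the instrument. A \emph{sensor} $h:B\to Z$, available only through evaluation, gives the instrument's response. A Markov kernel $W(y|z)$ from $Z$ to $Y$ adds noise. The system starts from $x_0\sim\mu$ and moves by $x_t=\Phi(x_{t-1})$. The data $y_t\sim W(\cdot|h(b(x_t)))$, $1\le t\le n$, are conditionally independent.

For $x\in X$, define its \emph{itinerary} $c(x)\in B^n$ and its \emph{word} $z(x)\in Z^n$ by
\[
 c_t(x)=b(\Phi^{t-n}x),\qquad z_t(x)=h(c_t(x)).
\]
Given $h$ and the data, $x_n$ has the posterior density $p_n(x)\propto\prod_{t=1}^nW(y_t|z_t(x))$.

\begin{assump}\label{as}\
\begin{enumerate}[label=(\alph*)]
\item The system depends on $n$. As $n\to\infty$, we have $(\log M)/n\to\infty$, and $D:=\log N/\log M$ satisfies $D/n\to R\in(0,\infty)$.
\item The finite sets $Y,Z$, the kernel $W$, and a strictly positive probability vector $\lambda$ on $Z$ are fixed. The law $\nu(y,z)=\lambda(z)W(y|z)$ has strictly positive marginal $\nu(y)$.
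\item The values $h(a)$, $a\in B$, are independent with law $\lambda$, and independent of $x_0$.
\end{enumerate}
\end{assump}

For example, $\log M$ may have order $n\log n$, so that a state has $O(n^2\log n)$ bits. We call $b$ \emph{generic} if it has the three deterministic properties in Definition~\ref{defGeneric}. For every $\Phi$, these hold for all but a fraction $O(2^{-n})$ of maps $b$ (Proposition~\ref{propGeneric}). In particular, they hold with high probability for a training trajectory whose successive cells are independent and uniform.

An algorithm knows $\Phi,b,\lambda,W$, and the data. A classical query returns one value $h(a)$. A quantum query applies $|a,u\rangle\mapsto|a,u+h(a)\rangle$, with $Z$ identified with a cyclic group; inverse and controlled queries are allowed. All other operations are free.

\subsection{Representing the cycle by a unitary}
Let $H_B=L^2(B)$ with the uniform probability measure. For a likelihood $g:B\to[0,\infty)$ normalized to have mean one, $\sqrt g$ is a unit vector in $H_B$. We define the \emph{infidelity}
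\[
 \eta(g)=1-\tr\big(\Gamma(\one)\Gamma(g)\big)=1-\langle\one,\sqrt g\rangle^2 .
\]
Likelihoods $g_1,\dots,g_n$ determine the Bayesian filter
\[
 p_0=\one,\qquad p_t\propto(g_t\circ b)\,(p_{t-1}\circ\Phi^{-1}),
\]
and $\sqrt{p_t}$ is the state vector of QMDA without truncation. The next theorem does not use the randomness of the sensor.

\begin{theorem}\label{thmCycle}
Under Assumption~\ref{as}(a), let $b$ be generic. There is a unitary $\mathsf U$ on $H\otimes H_B$, depending only on $\Phi$, $b$, and $n$, with the following property. Fix $C_0\ge1$ and $\gamma>0$. Let $g_1,\dots,g_n:B\to[0,C_0]$ have mean one and satisfy
\[
 \sum_{t=1}^n\eta(g_t)\le(R-\gamma)n .
\]
Start from $\one\in H$. In cycle $t$, adjoin a register in state $\sqrt{g_t}$ and apply $\mathsf U$ to $H$ and that register. For large $n$, uniformly in the likelihoods and in $t\le n$, the state after $t$ cycles is within $e^{-\gamma^2n/5}$ of $\sqrt{p_t}\otimes\one^{\otimes t}$.
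\end{theorem}

See Appendix~\ref{appCycle} for the proof. The idea is that $\sqrt{g_1}\otimes\cdots\otimes\sqrt{g_n}$ lies almost entirely in the span of functions of fewer than $D$ coordinates. On that span, composition with the itinerary map is almost an isometry into $H$. The posterior register can therefore absorb each new likelihood reversibly.

\subsection{The cost of sampling the posterior}
We say that an algorithm \emph{samples the posterior} if the total variation distance between its output law and $p_n\mu$, averaged over sensor and data, is at most $1/10$. The cost of a task is the least $Q\ge1$ for which some algorithm performs it with at most $Q$ queries.

The two thresholds are
\begin{equation}\label{eqThresholds}
 \alpha=1-\sum_y\min_zW(y|z),\qquad
 \eta=1-\sum_y\Big(\sum_z\lambda(z)\sqrt{W(y|z)}\Big)^2 .
\end{equation}
Since $\lambda>0$, we have $\eta<\alpha$ unless $W(y|z)$ is independent of $z$. For $w:Y\times Z\to[0,\infty)$, write $w(y)=\sum_zw(y,z)$, $|w|=\sum_yw(y)$, and
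\[
 \mathsf K(w)=\sum_{y,z}w(y,z)\log\frac{w(y,z)}{w(y)\lambda(z)} .
\]
For $\varphi:Y\times Z\to(0,\infty)$, write $\bar\varphi(y)=\sum_z\lambda(z)\varphi(y,z)$. For $\tau>0$, put
\[
 \Psi_\varphi(\tau)=\sum_{y,z}\nu(y,z)\log\Big(1+\tau\frac{\bar\varphi(y)}{\varphi(y,z)}\Big),\qquad
 \Psi(\tau)=\inf_\varphi\Psi_\varphi(\tau).
\]
The two exponents are
\begin{align}
 \EC(R)&=\min\big\{\mathsf K(w):0\le w\le\nu,\ |w|=\max(1-R,0)\big\},\label{eqEC}\\
 \EQ(R)&=\tfrac12\sup_{\tau>0}\big\{(1-R)\log(1+\tau)-\Psi(\tau)\big\}.\label{eqEQ}
\end{align}

\begin{theorem}\label{thmMain}
Under Assumption~\ref{as}, let $b$ be generic.
\begin{enumerate}[label=(\alph*)]
\item Sampling the posterior costs $e^{n\EC(R)+o(n)}$ classical queries and $e^{n\EQ(R)+o(n)}$ quantum queries.
\item If $R>\eta$, the cycle of Theorem~\ref{thmCycle} can be run with $O(1)$ queries per observation. With probability $1-o(1)$ over sensor and data, it produces $\sqrt{p_n}$ with exponentially small error.
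\item $\EC(R)>0$ if and only if $R<\alpha$, and $\EQ(R)>0$ if and only if $R<\eta$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{appUpper}. The lower bounds and part (c) are proved in Appendix~\ref{appLower}.

The quantum lower bound rests on the following picture. Regard the sensor as a quantum register in which each query excites at most one cell. For a state to fit the data, about $\eta n$ cells of its itinerary must be excited. Generic dynamics lets an algorithm choose about $D$ of these cells freely. Beyond that number, its queries commit it to a short list of itineraries, whose fit it can improve only at the rate of amplitude amplification.

\subsection{Probabilistic forecasting}
A forecaster often wants a single number rather than a sample. Let $f:X\to\{0,1\}$ be the indicator of an event, also given as a black box. A positive lead time is included by composing $f$ with a power of $\Phi$. We say that an algorithm \emph{forecasts} if, for every rule $h\mapsto f$, it estimates $\int fp_n\,d\mu$ within $1/4$ with probability at least $2/3$. The probability is over the sensor, the data, and the algorithm. Queries to $h$ and to $f$ are both counted. The event may depend on the sensor, but not on the data.

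\begin{theorem}\label{thmForecast}
Under Assumption~\ref{as}, let $b$ be generic, and let the observations be noise-free: $Y=Z$ and $y_t=h(b(x_t))$. Then forecasting costs $e^{n\EC(R)+o(n)}$ classical queries and $e^{n\EQ(R)+o(n)}$ quantum queries. The lower bounds hold even for events whose posterior probability is always $0$ or $1$.
\end{theorem}

See Appendix~\ref{appForecast} for the proof.

\section{Binary sensors}

As an example, let $\lambda$ be uniform on two readings, and write $\ent(u)=-u\log u-(1-u)\log(1-u)$.

\subsection{Noise-free readings}
Here $\alpha=1$, $\eta=1/2$, and $\Psi(\tau)=\log(1+\tau/2)$. For $R<1/2$, the supremum in \eqref{eqEQ} is attained at $\tau=(1-2R)/R$. We obtain
\[
 \EC(R)=(1-R)\log2\quad(R\le1),\qquad
 \EQ(R)=\tfrac12\big(\log2-\ent(R)\big)\quad(R\le\tfrac12).
\]
With $n\sim3D/2$ observations, a forecast takes $2^{n/3+o(n)}$ classical queries and $O(n)$ quantum queries. With $n\sim4D$, both costs are exponential, but the base-two exponents are $0.75$ and approximately $0.094$.

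\subsection{Noisy readings}
If each reading is reported correctly with probability $(1+\beta)/2$, where $0<\beta\le1$, then
\[
 \alpha=\beta,\qquad\eta=\tfrac12\big(1-\sqrt{1-\beta^2}\big).
\]
For small $\beta$, sampling becomes exponentially costly after about $D/\beta$ observations classically, and after about $4D/\beta^2$ observations on a quantum computer. The relation $R=\eta$ reads $(1+\beta)/2=1/2+\sqrt{R(1-R)}$. This is the semicircle law of ref.~\cite{DQI} at relative decoding radius $R$. In our model it limits every quantum sampler.

\section{Concluding remarks}

For generic finite ergodic systems in the regime of Assumption~\ref{as}, the QMDA cycle can be run as a closed quantum system. It needs exponentially fewer sensor evaluations than any classical sampler when $\eta<R<\alpha$, and no quantum algorithm has a better threshold. In this model, the fidelity between square-root states has an operational meaning: it measures how much of the state space an observation uses up.

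Three questions remain. First, we do not bound the gate complexity of $\mathsf U$, and a generic cell map has no short description. It would be useful to find physically motivated systems for which $\mathsf U$ has small circuits. Second, we make no claim about smooth systems with smooth sensors, where classical algorithms can exploit regularity. Third, our horizon is proportional to $D$. A system of positive entropy keeps supplying new degrees of freedom, and one may ask whether an entropy rate above $\eta\log M$ allows unitary assimilation over much longer times.

\appendix

\section{Genericity assumptions}

Throughout the appendices, $n$ is large. A quantity is \emph{negligible} if it is $O(e^{-Cn})$ for every $C$. Every fixed negative power of $M$ is negligible, and negligible quantities remain so after multiplication by $e^{O(n)}$. We write $A\doteq A'$ if $A/A'-1$ is negligible.

\subsection{Generic cell maps}
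Set $\delta=M^{-1/4}$, $\epsilon=(n/\log M)^{1/2}$, and
\[
 k=\min\{n,\lfloor D\rfloor-1\},\qquad
 \theta=n-1-\lceil D+\epsilon n\rceil,\qquad
 \Lambda=\lfloor M^\epsilon/(4n)\rfloor .
\]
Then $k/n\to\min(R,1)$, $\theta/n\to1-R$, and $1/\Lambda$ is negligible.

Let $V\subset H_B^{\otimes n}=L^2(B^n)$ be the span of the functions of at most $k$ coordinates, and let $\Pi$ be the orthogonal projection onto $V$. If each factor is split into the constants and their orthogonal complement, then $\Pi$ retains the components with at most $k$ nonconstant factors. Define $J:L^2(B^n)\to H$ by $Jv=v\circ c$. Write $C(x)=\{c_1(x),\dots,c_n(x)\}$ and $C(T)=\bigcup_{x\in T}C(x)$.

Cut the cycle of $\Phi$ into $q=\lfloor N/n\rfloor$ arcs of length $n$ or $n+1$, and group the states by their position in the arc. This gives $n$ \emph{classes} of size $q$ and one of size less than $n$. Distinct states in one class have disjoint orbit segments $\{\Phi^{t-n}x:1\le t\le n\}$.

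\begin{definition}\label{defGeneric}
The map $b$ is \emph{generic} if the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item $\big|\,\|Jv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $v\in V$.
\item For all $u_1,\dots,u_n:B\to[-1,1]$, we have $\big|\int\prod_tu_t(c_t(x))\,d\mu(x)-\prod_t\langle\one,u_t\rangle\big|\le\delta$.
\item If $R<1$, every subset $T$ of a class with $|T|\le\Lambda$ satisfies $|C(T)|\ge(\theta+1)|T|$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{propGeneric}
Under Assumption~\ref{as}(a), a uniformly random map $b:X\to B$ is generic with probability $1-O(2^{-n})$.
\end{proposition}

\begin{proof}
Within a class, the itineraries are independent and uniform on $B^n$.

(G1). Let $L=\dim V\le2^nM^k\le2^nN/M$, and let $\kappa_a\in V$ represent evaluation at $a\in B^n$. The average of $\kappa_a\kappa_a^*$ over $a$ is the identity on $V$. Permuting the cells separately in each coordinate preserves $V$, so $\|\kappa_a\|^2=L$ for all $a$. We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}: for $s\le1$, the average of $q$ independent positive $L\times L$ matrices of mean $\Id$ and norm at most $L$ is within $s$ of $\Id$, except with probability $2Le^{-qs^2/(3L)}$. Apply this with $s=\delta/2$ to each large class. Since $q\delta^2/L\ge M^{1/2}/(n2^{n+1})$ and $\log L\le n\log M$, the failure probability is negligible. The small class contributes at most $nL/N\le\delta/2$ to the norm of $N^{-1}\sum_x(\kappa_{c(x)}\kappa_{c(x)}^*-\Id)$.

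(G2). By multilinearity, it suffices to treat the $2^{nM}$ choices with $u_t:B\to\{\pm1\}$. For each choice and each large class, Hoeffding's inequality bounds the probability of a deviation $\delta/2$ by $2e^{-q\delta^2/8}$. Since $D\to\infty$, the union bound is negligible. The small class contributes at most $2n/N\le\delta/2$.

(G3). Put $j=\lceil D+\epsilon n\rceil\le n$. A set $T$ of size $s\le\Lambda$ fails only if at least $js$ of its $ns$ independent cells repeat an earlier one. This has probability at most $2^{ns}(n\Lambda/M)^{js}$. There are at most $N^s$ such sets, and
\[
 N2^n(n\Lambda/M)^j\le M^{-\epsilon n}(2n\Lambda)^n\le2^{-n}.
\]
Summing over $s\ge1$ completes the proof.
\end{proof}

From now on, $b$ is generic. Let $\tilde J:V\to H$ be the isometry in the polar decomposition of $J|_V$. By (G1),
\begin{equation}\label{eqPolar}
 \|\tilde J-J|_V\|\le\delta .
\end{equation}
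Applying (G1) to indicators of one or two coordinates also gives
\begin{equation}\label{eqSpread}
 \mu\{x:a\in C(x)\}\le2n/M\quad(a\in B),\qquad\mu\{x:|C(x)|<n\}\le n^2/M .
\end{equation}

\subsection{Sensors and data}
Call $h$ \emph{regular} if $|h^{-1}(z)|/M$ is within $M^{-1/3}$ of $\lambda(z)$ for all $z$. By Chebyshev's inequality, this fails with negligible probability. For regular $h$, (G2) gives
\begin{equation}\label{eqWords}
 \mu\{x:z(x)=z\}\doteq\lambda^{\otimes n}(z)\qquad\text{uniformly in }z\in Z^n .
\end{equation}
In the \emph{decoupled model}, the data are independent with the marginal law $\nu(y)$, and are independent of $h$.

\begin{lemma}\label{lemDecouple}\
\begin{enumerate}[label=(\alph*)]
\item The law of $(y_t,z_t(x_n))_{t\le n}$ is within $n^2/M$ of $\nu^{\otimes n}$ in total variation.
\item Let an algorithm make $Q\le e^{O(n)}$ queries and output $x\in X$. The probability of any event determined by $(y,z(x))$ differs negligibly between the true and decoupled models.
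\end{enumerate}
\end{lemma}

\begin{proof}
Independently draw $x^*\sim\mu$, a sensor $h'$, and $(y_t,z_t)_{t\le n}\sim\nu^{\otimes n}$. Obtain $h$ from $h'$ by successively setting $h(c_t(x^*))=z_t$. Given any $x^*$ with $|C(x^*)|=n$, the pair $(h,y)$ has the true conditional law given $x_n=x^*$. With \eqref{eqSpread}, this proves (a).

The pair $(h',y)$ follows the decoupled model and is independent of $x^*$. As in ref.~\cite{BBBV}, replace the queries to $h'$ by queries to $h$ one at a time. The final vector moves by at most twice the sum, over the queries of the run with $h'$, of the norm of the component querying $C(x^*)$. By \eqref{eqSpread}, the mean of this bound is at most $2Q\sqrt{2n/M}$. Finally, the output $x$ of the run with $h'$ has $C(x)\cap C(x^*)=\emptyset$ except with probability $2n^2/M$, and then its word is the same under both sensors. Classical algorithms are a special case.
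\end{proof}

The \emph{type} of $(y,z)$ on a set $I\subseteq\{1,\dots,n\}$ is $n^{-1}\sum_{t\in I}\delta_{(y_t,z_t)}$. When $I$ is not mentioned, it is the full set. We call $(y,z)$ \emph{typical} if its type is within $n^{-1/3}$ of $\nu$ in each entry. Under $\nu^{\otimes n}$, this has probability $1-o(1)$.

We use the basic estimates of the method of types \cite[Chapter 2]{CK}. There are $n^{O(1)}$ types. If $(z_t)_{t\in I}$ are independent with law $\lambda$, then each type $w$ attainable with the given $(y_t)_{t\in I}$ has probability
\begin{equation}\label{eqTypes}
 e^{-n\mathsf K(w)+O(\log n)} .
\end{equation}

\section{Upper bounds}\label{appUpper}

\subsection{Proof of Theorem~\ref{thmCycle}}\label{appCycle}
If $v\in V$, then $\one\otimes v\in H_B^{\otimes(n+1)}$ lies in $V\otimes H_B$. The assignment
\[
 (\tilde J\otimes\Id)(\one\otimes v)\longmapsto\tilde Jv\otimes\one,\qquad v\in V,
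\]
is therefore an isometry between two subspaces of $H\otimes H_B$. Let $\mathsf U$ be any unitary extension.

Put $v_t=\one^{\otimes(n-t)}\otimes\sqrt{g_1}\otimes\cdots\otimes\sqrt{g_t}$. Then $v_{t-1}\otimes\sqrt{g_t}=\one\otimes v_t$, and $(Jv_t)^2$ is the unnormalized posterior at time $t$. The squared norm $\|v_t-\Pi v_t\|^2$ is the probability that a sum of independent Bernoulli variables with means $\eta(g_1),\dots,\eta(g_t)$ exceeds $k$. It is zero if $k=n$. Otherwise $k$ exceeds the mean by at least $\gamma n/2$, and Hoeffding's inequality gives
\[
 \|v_t-\Pi v_t\|\le\rho:=e^{-\gamma^2n/4}.
\]

Let $\chi_t=\tilde J\Pi v_t$. The vectors $\Pi v_{t-1}\otimes\sqrt{g_t}$ and $\one\otimes\Pi v_t$ lie in $V\otimes H_B$ and are within $2\rho$ of each other. Hence
\[
 \|\mathsf U(\chi_{t-1}\otimes\sqrt{g_t})-\chi_t\otimes\one\|\le2\rho .
\]
Since $\|\chi_0-\one\|\le\delta$, the state after $t$ cycles is within $\delta+2n\rho$ of $\chi_t\otimes\one^{\otimes t}$.

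The function $v_t-\Pi v_t$ is a sum of at most $2^n$ product functions with factors bounded by $\sqrt{C_0}$. Applying (G2) to each term of its square gives
\[
 \|J(v_t-\Pi v_t)\|^2\le\rho^2+(4C_0)^n\delta .
\]
With \eqref{eqPolar}, the actual state, a unit vector, is within $(2n+2)\rho$ of $Jv_t\otimes\one^{\otimes t}$. In particular, $Jv_t\ne0$. Normalizing $Jv_t$ at most doubles the distance, which proves the theorem.\qed

\subsection{Loading the sensor}
We use amplitude amplification \cite{BHMT} in the following form. Suppose that a circuit prepares a vector whose projection onto a marked subspace has known squared norm $P$. Then $O(P^{-1/2})$ uses of the circuit, its inverse, and a membership test prepare the normalized projection exactly. The procedure is a rotation in a plane. If the true squared norm is $P(1+s)$ with $|s|\le1/2$, its error is $O(|s|)$.

Let $\iota:L^2(Z,\lambda)\to H_B$ be the map $\iota u=u\circ h$. For regular $h$, it can be implemented with $O(1)$ queries and negligible error. Indeed, controlled on $z$, amplitude amplification takes $\one$ to the uniform superposition on $h^{-1}(z)$, and one more query erases $z$.

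\begin{proof}[Proof of Theorem~\ref{thmMain}(b)]
Let $h$ be regular, and let $g_t$ be $W(y_t|h(\cdot))$ normalized to mean one. These functions are uniformly bounded. Applying $\iota$ to $\sqrt{W(y_t|\cdot)/\nu(y_t)}$ prepares $\sqrt{g_t}$ with negligible error. Also, up to a negligible term,
\[
 \eta(g_t)=1-\frac1{\nu(y_t)}\Big(\sum_z\lambda(z)\sqrt{W(y_t|z)}\Big)^2 .
\]
By Lemma~\ref{lemDecouple}(a), the average of these numbers tends to $\eta$ in probability. Apply Theorem~\ref{thmCycle} with $\gamma=(R-\eta)/2$.
\end{proof}

\subsection{Low-degree mass of a type class}
For $0\le w\le\nu$, let $\mathsf H(w)=\sum_{y,z}\nu(y,z)\ent\big(w(y,z)/\nu(y,z)\big)$, omitting terms with $\nu(y,z)=0$.

\begin{lemma}\label{lemDual}
The function $\Psi$ is differentiable on $(0,\infty)$, and
\[
 \Psi(\tau)=\max_{0\le w\le\nu}\{|w|\log\tau+\mathsf H(w)-\mathsf K(w)\}.
\]
Moreover, $\max\{0,\log\tau-\mathsf K(\nu)\}\le\Psi(\tau)\le\log(1+\tau)$.
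\end{lemma}

\begin{proof}
Since $\log(1+u)=\max_{0\le s\le1}\{s\log u+\ent(s)\}$, we have
\[
 \Psi_\varphi(\tau)=\max_{0\le w\le\nu}\Big\{|w|\log\tau+\mathsf H(w)+\sum_{y,z}w(y,z)\log\frac{\bar\varphi(y)}{\varphi(y,z)}\Big\}.
\]
The expression in braces is continuous, concave in $w$, and convex in $\log\varphi$. As $w$ ranges over a compact convex set, the minimax theorem lets us exchange $\inf_\varphi$ and $\max_w$. By Gibbs' inequality, the infimum of the last sum is $-\mathsf K(w)$. This proves the formula and shows that $-\mathsf K$ is concave. Since $\mathsf H$ is strictly concave, the maximizer is unique. Thus $\Psi$, a convex function of $\log\tau$, is differentiable. The bounds follow by taking $w=0$, $w=\nu$, and $\varphi=1$.
\end{proof}

In particular, $\EQ$ is nonnegative, finite, and convex on $(0,\infty)$, hence continuous. It vanishes for $R\ge1$.

Fix a typical pair $(y,z)$ of type $\nu_n$. Let $\mathcal T\subset Z^n$ consist of all words having type $\nu_n$ jointly with $y$. This is one orbit of the group of coordinate permutations that fix $y$. Let $e_{\mathcal T}\in L^2(\lambda^{\otimes n})$ be its normalized indicator. Let $\Pi'$ project $L^2(\lambda^{\otimes n})$ onto the span of functions of at most $k$ coordinates.

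\begin{lemma}\label{lemMass}
Uniformly over typical pairs, $P:=\|\Pi'e_{\mathcal T}\|^2\ge e^{-2n\EQ(R)-o(n)}$.
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of typical pairs. Let $\mathsf E_t$ average over coordinate $t$. Let $\zeta$ be a random variable with the spectral law of $\sum_t\mathsf E_t$ in the state $e_{\mathcal T}$. Then $0\le\zeta\le n$, $P=\Prob(\zeta\ge n-k)$, and
\[
 \E(1+\tau)^\zeta=\Big\langle e_{\mathcal T},\prod_t(\Id+\tau\mathsf E_t)e_{\mathcal T}\Big\rangle
 =\sum_I\tau^{|I|}\Prob(z\text{ stays in }\mathcal T\text{ when resampled on }I).
\]
The last equality uses transitivity on $\mathcal T$. Group the sets $I$ by the type $w$ of $(y,z)$ on $I$. There are $\prod\binom{n\nu_n}{nw}$ such sets, the product being over $Y\times Z$, and for each the probability is given by \eqref{eqTypes}. Stirling's formula and Lemma~\ref{lemDual} give
\[
 n^{-1}\log\E e^{s\zeta}\longrightarrow\psi(s):=\Psi(e^s-1),\qquad s>0 .
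\]

The limit $\psi$ is convex and differentiable, with $0\le\psi'\le1$. By the bounds in Lemma~\ref{lemDual}, $\psi'(s)\to1$ as $s\to\infty$. Under the law tilted by $e^{s\zeta}$, Chernoff's bound gives $\zeta/n\to\psi'(s)$ in probability. Choose $s$ with $\psi'(s)>\max(1-R,0)$. Undoing the tilt gives
\[
 \liminf n^{-1}\log P\ge-\big(s\psi'(s)-\psi(s)\big).
\]
Let $s$ decrease to the infimum $s_0$ of such values. If $s_0=0$, the right side tends to zero. If $s_0>0$, then $\psi'(s_0)=\max(1-R,0)$, and $s_0\psi'(s_0)-\psi(s_0)\le2\EQ(R)$ by \eqref{eqEQ} and $\psi\ge0$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thmMain}(a)}
We may assume that $h$ is regular. The posterior is a mixture of the uniform laws on the sets $X_{\mathcal T}=\{x:z(x)\in\mathcal T\}$. By \eqref{eqWords}, we can draw $\mathcal T$ with negligible error and no queries, by drawing $z_t\sim\nu(\cdot|y_t)$ independently. The pair $(y,z)$ is typical with probability $1-o(1)$; otherwise we abort. It remains to sample uniformly from $X_{\mathcal T}$.

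\paragraph{Quantum algorithm.}
Let $u=P^{-1/2}\Pi'e_{\mathcal T}$. This unit vector is invariant under the permutations fixing $y$, so it is constant on $\mathcal T$. Its squared norm there is $|\langle u,e_{\mathcal T}\rangle|^2=P$. Prepare $u$, apply $\iota^{\otimes n}$ to obtain a vector in $V$, and apply a unitary extension of $\tilde J$. This uses $O(n)$ queries and yields the function $x\mapsto u(z(x))$ with negligible error. That function is constant on $X_{\mathcal T}$, and by \eqref{eqWords} its squared norm there is $\doteq P$. Membership in $X_{\mathcal T}$ can be tested with $2n$ queries. Amplitude amplification and Lemma~\ref{lemMass} now give the uniform superposition on $X_{\mathcal T}$, with negligible error, after $e^{n\EQ(R)+o(n)}$ queries.

\paragraph{Classical algorithm.}
Choose a type $w_n\le\nu_n$ with $n|w_n|=n-k$ that converges to a minimizer in \eqref{eqEC}. Repeat the following trial until it accepts.
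\begin{enumerate}
\item Draw a uniform pair $(z',I)$ such that $z'\in\mathcal T$ and $(y,z')$ has type $w_n$ on $I$.
\item For each $t\notin I$, draw $a_t$ uniformly from $h^{-1}(z'_t)$ by rejection.
\item Draw $x$ uniformly subject to $c_t(x)=a_t$ for $t\notin I$. Accept if $x\in X_{\mathcal T}$.
\end{enumerate}
A trial uses $O(n)$ queries on average. By (G1), the set sampled in step 3 has measure $\doteq M^{-k}$. Given $(z',I)$, the proposal is thus supported on the states whose word agrees with $z'$ outside $I$, and has density $\doteq\prod_{t\notin I}\lambda(z'_t)^{-1}$ there. After averaging over $(z',I)$, symmetry shows that the density is constant on $X_{\mathcal T}$ up to negligible relative error. By \eqref{eqWords} and \eqref{eqTypes}, the acceptance probability is $e^{-n\EC(R)+o(n)}$. Markov's inequality lets us stop after $e^{n\EC(R)+o(n)}$ queries with failure probability $o(1)$.

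Both samplers have mean total variation error $o(1)$.\qed

\section{Lower bounds}\label{appLower}

Both exponents vanish for $R\ge1$, so assume $R<1$. We may also assume $Q\le e^{O(n)}$. Then Lemma~\ref{lemDecouple} applies, and $2(Q+n)+1\le\Lambda$.

\subsection{A stable closure}
Given a set $S$ of cells, we need to single out the states whose itineraries are largely covered by $S$. Closure operations on expanders serve this purpose in proof complexity \cite{AR}. We need a version that changes little when one cell is added.

\begin{lemma}\label{lemClosure}
Fix a class $\mathcal C$ and an integer $Q'$ with $2Q'+1\le\Lambda$. To each $S\subseteq B$ with $|S|\le Q'$, one can assign $\pi(S)\in[0,1]^{\mathcal C}$ so that:
\begin{enumerate}[label=(\alph*)]
\item $\pi(S)$ has at most $|S|$ nonzero entries;
\item if $\pi_x(S)<1$, then $|C(x)\setminus S|\ge\theta$;
\item $\sum_x|\pi_x(S\cup\{a\})-\pi_x(S)|^2\le1$ whenever both vectors are defined.
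\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi(S)$ be a minimizer of
\[
 F_S(\pi)=\sum_{a\notin S}\ \max_{x\in\mathcal C:\,a\in C(x)}\pi_x-\theta\sum_x\pi_x+\frac12\sum_x\pi_x^2
\]
over the compact set of $\pi\in[0,1]^{\mathcal C}$ with at most $\Lambda$ nonzero entries. An empty maximum is zero.

(a) Let $T$ be the support of $\pi(S)$, and subtract a small $s>0$ from each entry in $T$. The first term decreases by $s|C(T)\setminus S|$, the second increases by $s\theta|T|$, and the third does not increase. Minimality and (G3) give
\[
 \theta|T|\ge|C(T)\setminus S|\ge(\theta+1)|T|-|S|,
\]
so $|T|\le|S|$.

(b) If $\pi_x(S)<1$, increase this entry by a small $s$, which is allowed by (a). The change in $F_S$ is at most $s(|C(x)\setminus S|-\theta+\pi_x(S))+s^2/2$. Minimality gives $|C(x)\setminus S|>\theta-1$.

(c) Let $a\notin S$, $S'=S\cup\{a\}$, $\pi=\pi(S)$, and $\pi'=\pi(S')$. By (a), the union $T$ of their supports has size at most $\Lambda$. Hence $\pi$ and $\pi'$ minimize $F_S$ and $F_{S'}$, respectively, over the cube $[0,1]^T$. Both functions are $1$-strongly convex there, so
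\[
 F_S(\pi')-F_S(\pi)\ge\tfrac12\|\pi-\pi'\|_2^2,\qquad
 F_{S'}(\pi)-F_{S'}(\pi')\ge\tfrac12\|\pi-\pi'\|_2^2 .
\]
The difference $F_S-F_{S'}$ is a single maximum, with values in $[0,1]$. Adding the two inequalities proves (c).
\end{proof}

\subsection{Quantum algorithms}
Fix $\tau>0$, $A>0$, and $\varphi:Y\times Z\to(0,\infty)$. Call $x$ \emph{admissible} if
\begin{equation}\label{eqAdmissible}
 \prod_{t=1}^n\Big(1+\tau\frac{\bar\varphi(y_t)}{\varphi(y_t,z_t(x))}\Big)\le A .
\end{equation}

\begin{proposition}\label{propQuantum}
In the decoupled model, a quantum algorithm with $Q$ queries outputs an admissible state with probability at most $(n+1)(Q+1)^2A(1+\tau)^{1-\theta}$.
\end{proposition}

\begin{proof}
Fix $y$ and one of the $n+1$ classes $\mathcal C$, and put $\beta^2=A(1+\tau)^{1-\theta}$.

\emph{Purification.} Let $\mathcal F=\bigotimes_{a\in B}L^2(Z,\lambda)$ be the space of functions of $h$, and let $\mathsf E_a$ average over $h(a)$. It is the orthogonal sum of the spaces
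\[
 \mathcal F_S=\ran\prod_{a\in S}(\Id-\mathsf E_a)\prod_{a\notin S}\mathsf E_a,\qquad S\subseteq B .
\]
Defer all measurements. The state after $j$ queries, regarded as a function of $h$, is a unit vector $\sigma_j$ in the tensor product of the workspace with $\mathcal F$. When the query register holds $a$, the query operator $O$ acts only on the workspace and on factor $a$. Hence $\sigma_j$ involves only sets with $|S|\le j$.

For $x\in\mathcal C$, we define three operators on $\mathcal F$:
\begin{itemize}
\item $G_x$ multiplies by the indicator that $x$ is admissible. It commutes with $O$.
\item $D_x$ acts on $\mathcal F_S$ as the scalar $\pi_x(S)$ from Lemma~\ref{lemClosure} if $|S|\le Q$, and as $1$ otherwise.
\item $L_x$ projects onto the sum of the $\mathcal F_S$ with $|C(x)\setminus S|\ge\theta-1$.
\end{itemize}

\emph{An overlap bound.} We claim that
\begin{equation}\label{eqOverlap}
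 \|G_xL_x\|\le\beta .
\end{equation}
The operator $T_x=\prod_{a\in C(x)}(\Id+\tau\mathsf E_a)$ acts on $\mathcal F_S$ as $(1+\tau)^{|C(x)\setminus S|}$, so $L_x\le(1+\tau)^{1-\theta}T_x$. For each $a\in C(x)$, choose $t(a)$ with $c_{t(a)}(x)=a$, and set $u(h)=\prod_{a\in C(x)}\varphi(y_{t(a)},h(a))>0$. If $x$ is admissible for $h$, then
\[
 \frac{(T_xu)(h)}{u(h)}=\prod_{a\in C(x)}\Big(1+\tau\frac{\bar\varphi(y_{t(a)})}{\varphi(y_{t(a)},h(a))}\Big)\le A,
\]
because the omitted factors of \eqref{eqAdmissible} are at least one. Since $T_x$ has a nonnegative kernel, $G_xT_xG_xu\le Au$ pointwise. The Schur test for this self-adjoint operator gives $\|G_xT_xG_x\|\le A$, which proves \eqref{eqOverlap}.

\emph{Progress per query.} Define
\[
 m_j=\Big(\sum_{x\in\mathcal C}\|G_xD_x\sigma_j\|^2\Big)^{1/2}.
\]
Workspace unitaries do not change this quantity, so we may take $\sigma_j$ to be the state just before the next query. By Lemma~\ref{lemClosure}(a), $m_0=0$. From $G_xD_xO=OG_xD_x+G_x[D_x,O]$, we get
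\begin{equation}\label{eqProgress}
 m_{j+1}\le m_j+\Big(\sum_x\|G_x[D_x,O]\sigma_j\|^2\Big)^{1/2}.
\end{equation}
Split the total space into orthogonal blocks indexed by pairs $(a,S)$ with $a\notin S$. In block $(a,S)$, the query register holds $a$ and the sensor component lies in $\mathcal F_S\oplus\mathcal F_{S\cup\{a\}}$. Both $O$ and $D_x$ preserve the blocks. For $j<Q$, only blocks with $|S|<Q$ meet $\sigma_j$, and on these
\[
 [D_x,O]=\Delta_x\,[\Id-\mathsf E_a,O],\qquad\Delta_x=\pi_x(S\cup\{a\})-\pi_x(S).
\]
The commutator of a projection and a unitary has norm at most one. Lemma~\ref{lemClosure}(c) therefore gives $\sum_x\|[D_x,O]\sigma_j\|^2\le1$.

If $\Delta_x\ne0$, one of the two weights is less than one. By Lemma~\ref{lemClosure}(b), both $S$ and $S\cup\{a\}$ then miss at least $\theta-1$ cells of $C(x)$. Thus $[D_x,O]\sigma_j\in\ran L_x$. Equations \eqref{eqOverlap} and \eqref{eqProgress} give $m_{j+1}\le m_j+\beta$, so $m_Q\le Q\beta$.

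\emph{The output.} Let $P_x$ be the workspace projection for output $x$. Write
\[
 P_xG_x\sigma_Q=P_xG_xD_x\sigma_Q+G_x(\Id-D_x)P_x\sigma_Q .
\]
By Lemma~\ref{lemClosure}(b), $\ran(\Id-D_x)\subseteq\ran L_x$, so the last term has norm at most $\beta\|P_x\sigma_Q\|$. Hence
\[
 \Big(\sum_{x\in\mathcal C}\|P_xG_x\sigma_Q\|^2\Big)^{1/2}\le(Q+1)\beta .
\]
Square this bound and sum over the classes.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thmMain}(a)}\label{appLowerMain}

\paragraph{Quantum bound.}
Fix $\tau$, $\varphi$, and $\gamma>0$, and take $A=e^{n(\Psi_\varphi(\tau)+\gamma)}$. By Lemma~\ref{lemDecouple}(a) and Hoeffding's inequality, $x_n$ is admissible except with exponentially small probability. An exact posterior sample has the same joint law with $(h,y)$ as $x_n$. A sampler therefore outputs an admissible state with probability at least $9/10-o(1)$. Lemma~\ref{lemDecouple}(b) and Proposition~\ref{propQuantum} give
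\[
 \liminf\frac{2\log Q}n\ge(1-R)\log(1+\tau)-\Psi_\varphi(\tau)-\gamma .
\]
Optimizing over $\tau$, $\varphi$, and $\gamma$ proves the bound.

\paragraph{Classical bound.}
By the same reasoning, in the decoupled model a sampler outputs $x$ with $(y,z(x))$ typical with probability at least $9/10-o(1)$. Add $n$ queries so that the algorithm reads every cell of its output, and fix $y$. Let $S$ be the growing set of queried cells. Say that $x$ is \emph{activated} when $|C(x)\setminus S|$ first equals $\theta-1$. Since $|C(x)|\ge\theta+1$ by (G3), the output is eventually activated. By Lemma~\ref{lemClosure}(a) and (b), at most $(n+1)(Q+n)$ states are activated in a run.

Condition on the history when $x$ is activated. Its $\theta-1$ unqueried cells have independent readings with law $\lambda$. Choose one time for each of these cells, and let $w$ be the type of $(y,z(x))$ on those times. Then $|w|=(\theta-1)/n\to1-R$, and typicality requires $w\le\nu+n^{-1/3}$. By \eqref{eqTypes}, compactness, and continuity of $\mathsf K$, this has conditional probability at most $e^{-n\EC(R)+o(n)}$, uniformly in $x$, $y$, and the history. Summing over $x$ bounds the success probability by $(n+1)(Q+n)e^{-n\EC(R)+o(n)}$. Thus $Q\ge e^{n\EC(R)-o(n)}$.\qed

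\subsection{Proof of Theorem~\ref{thmMain}(c)}
We have $\mathsf K(w)=0$ exactly when $w(y,z)=w(y)\lambda(z)$. Such a $w$ lies below $\nu$ exactly when $w(y)\le\min_zW(y|z)$ for all $y$, so its largest possible mass is $1-\alpha$. This proves the classical statement.

Use $\log(1+u)\le u$ and $\varphi=\sqrt W+s$ with $s\downarrow0$ to obtain $\Psi(\tau)\le\tau(1-\eta)$. For $R<\eta$, taking $\tau$ small in \eqref{eqEQ} gives $\EQ(R)>0$. For $R>\eta$, generic systems exist by Proposition~\ref{propGeneric}, so parts (a) and (b) force $\EQ(R)=0$. The case $R=\eta$ follows by continuity.\qed

\section{Proof of Theorem~\ref{thmForecast}}\label{appForecast}

For the upper bounds, average $f$ over $40$ independent outputs of the samplers in Appendix~\ref{appUpper}. By Chebyshev's inequality, the error exceeds $1/4$ with probability at most $1/10+o(1)$.

For the lower bounds, assume again that $R<1$ and $Q\le e^{O(n)}$. Choose a uniformly random function $F:Z^n\to\{0,1\}$, and let $f(x)=F(z(x))$. The posterior is supported on $X_y=\{x:z(x)=y\}$, so the posterior probability of the event is $F(y)$. By rounding, a forecaster guesses $F(y)$ with probability at least $2/3$.

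Let $f^0$ and $f^1$ be the events obtained by resetting $F(y)$ to $0$ and to $1$. They differ only on $X_y$. The output laws of the forecaster with these two oracles have mean total variation distance at least $1/3$.

\subsection{Classical algorithms}
The two runs agree until the event is queried at a point of $X_y$. The run with $f^0$ therefore makes such a query with probability at least $1/3$. Another algorithm can draw $F$ itself and simulate each query to $f^0$ by $n$ queries to $h$. It finds a point of $X_y$ with probability at least $1/3$, using at most $nQ$ queries. The pair $(y,y)$ is typical with probability $1-o(1)$, so the classical bound of Appendix~\ref{appLowerMain} applies.

\subsection{Quantum algorithms}
Measuring the queries, as in ref.~\cite{AHU}, would lose a power of $Q$ and hence part of the exponent. We instead use weak measurements of logarithmically many strengths.

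Let $\mathsf P$ project onto the states in which the event is queried at a point of $X_y$ with the answer qubit in state $|-\rangle$. The two event oracles satisfy $O_{f^1}=O_{f^0}(\Id-2\mathsf P)$. For $r\in[-1,1]$, replace each event query by the contraction $O_{f^0}(\Id-(1-r)\mathsf P)$. Let $\sigma_j(r)$ be the vector before the $j$th such query, and let $\sigma(r)$ be the final vector. Then
\begin{equation}\label{eqFar}
 \E\|\sigma(1)-\sigma(-1)\|\ge1/3 .
\end{equation}
Telescoping gives
\begin{equation}\label{eqTelescope}
 \langle\sigma(r),\sigma(s)\rangle=1-(1-rs)\sum_j\langle\mathsf P\sigma_j(r),\mathsf P\sigma_j(s)\rangle .
\end{equation}

Put $d(r)=1-\|\sigma(r)\|^2$. The operators $\Id-(1-r)\mathsf P$ and $\sqrt{1-r^2}\,\mathsf P$ form a two-outcome measurement. Perform it before each query to $f^0$. At the first occurrence of the second outcome, stop and measure the queried state. This finds a point of $X_y$ with probability $d(r)$. Computing and erasing $z(x)$ at each event query implements the procedure with at most $2nQ$ queries to $h$.

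Let $\ell=\lceil\log(20Q)\rceil$, let $r_i=\tanh i$ for integers $|i|\le\ell$, and let $\bar d=\max_i\E d(r_i)$. For consecutive points $r,s$ of this grid,
\[
 \frac{1-rs}{\sqrt{(1-r^2)(1-s^2)}}=\cosh1<2 .
\]
By \eqref{eqTelescope} and the Cauchy--Schwarz inequality, $\|\sigma(r)-\sigma(s)\|^2\le4\sqrt{d(r)d(s)}$. Hence $\E\|\sigma(r)-\sigma(s)\|\le2\sqrt{\bar d}$. At the two ends,
\[
 \|\sigma(\pm1)-\sigma(r_{\pm\ell})\|\le Q(1-\tanh\ell)\le1/200 .
\]
Now \eqref{eqFar} gives $1/3\le1/100+4\ell\sqrt{\bar d}$, so $\bar d\ge1/(160\ell^2)=\Omega(n^{-2})$.

Thus some algorithm finds a point of $X_y$ with probability $\Omega(n^{-2})$, using $2nQ$ queries. Such a point has the same word as $x_n$. With $A$ chosen as in Appendix~\ref{appLowerMain}, this word satisfies \eqref{eqAdmissible} except with exponentially small probability. Lemma~\ref{lemDecouple}(b) and Proposition~\ref{propQuantum} then give $Q\ge e^{n\EQ(R)-o(n)}$.\qed

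\begin{thebibliography}{99}\small
\bibitem{AR} M.~Alekhnovich and A.~Razborov, \emph{Lower bounds for polynomial calculus: Non-binomial case}, in Proc. FOCS, 2001.
\bibitem{AHU} A.~Ambainis, M.~Hamburg, and D.~Unruh, \emph{Quantum security proofs using semi-classical oracles}, in Proc. CRYPTO, 2019.
\bibitem{ACF} B.~Augustino et al., \emph{No exponential quantum advantage for decoded quantum interferometry with local quantum decoders}, arXiv:2611.12718, 2026.
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, \emph{Strengths and weaknesses of quantum computing}, SIAM J. Comput., 26 (1997).
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, \emph{Quantum amplitude amplification and estimation}, Contemp. Math., 305 (2002).
\bibitem{CT} A.~Chailloux and J.-P. Tillich, \emph{The quantum decoding problem}, in Proc. TQC, 2024.
\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math., 13 (2013).
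\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{FGMOS} D.~C. Freeman, D.~Giannakis, B.~Mintz, A.~Ourmazd, and J.~Slawinska, \emph{Data assimilation in operator algebras}, arXiv:2206.13659, 2022.
\bibitem{G19} D.~Giannakis, \emph{Quantum mechanics and data assimilation}, Phys. Rev. E, 100 (2019), 032207.
\bibitem{GM} D.~Giannakis and M.~Montgomery, \emph{Koopman and transfer operator techniques from the perspective of quantum theory}, arXiv:2603.20102, 2026.
\bibitem{GOPSS} D.~Giannakis, A.~Ourmazd, P.~Pfeffer, J.~Schumacher, and J.~Slawinska, \emph{Embedding classical dynamics in a quantum computer}, Phys. Rev. A, 105 (2022), 052404.
\bibitem{HM} Y.~Hamoudi and F.~Magniez, \emph{Quantum time-space tradeoff for finding multiple collision pairs}, in Proc. TQC, 2021.
\bibitem{DQI} S.~P. Jordan et al., \emph{Optimization by decoded quantum interferometry}, Nature, 646 (2025); arXiv:2408.08292.
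\bibitem{LSZ} K.~Law, A.~Stuart, and K.~Zygalakis, \emph{Data Assimilation: A Mathematical Introduction}, Springer, 2015.
\bibitem{LYC} G.~H. Low, T.~J. Yoder, and I.~L. Chuang, \emph{Quantum inference on Bayesian networks}, Phys. Rev. A, 89 (2014), 062315.
\bibitem{Prange} E.~Prange, \emph{The use of information sets in decoding cyclic codes}, IRE Trans. Inform. Theory, 8 (1962).
\bibitem{FK} \emph{Quantum estimation of Feynman--Kac functionals}, preprint, arXiv:2612.20143, 2026.
\bibitem{Regev} O.~Regev, \emph{On lattices, learning with errors, random linear codes, and cryptography}, J. ACM, 56 (2009).
\bibitem{SBBA} C.~Snyder, T.~Bengtsson, P.~Bickel, and J.~Anderson, \emph{Obstacles to high-dimensional particle filtering}, Mon. Weather Rev., 136 (2008).
\bibitem{Tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\bibitem{WG} N.~Wiebe and C.~Granade, \emph{Can small quantum systems learn?}, arXiv:1512.03145, 2015.
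\bibitem{WY} K.~Wu and G.~Yang, \emph{Exponential quantum advantages for decoded quantum interferometry in the streaming setting}, arXiv:2610.01902, 2026.
\bibitem{YZ} T.~Yamakawa and M.~Zhandry, \emph{Verifiable quantum advantage without structure}, in Proc. FOCS, 2022; arXiv:2204.02063.
\bibitem{Zh} M.~Zhandry, \emph{How to record quantum queries, and applications to quantum indifferentiability}, in Proc. CRYPTO, 2019.
\bibitem{ZSSJ} L.~Zhou, N.~Shutty, M.~Sellke, and S.~P. Jordan, \emph{Gibbs sampling in the shattered phase by decoded quantum interferometry}, arXiv:2609.40345, 2026.
\end{thebibliography}

\end{document}
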